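\documentclass[11pt]{article}
\usepackage{fullpage,times,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Zc}{\mathcal{Z}}
\newcommand{\Gc}{\mathcal{G}}
\newcommand{\Ac}{\mathcal{A}}
\newcommand{\Tc}{\mathcal{T}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\Qc}{\mathcal{Q}}
\newcommand{\Fc}{\mathcal{F}}
\newcommand{\tp}{\mathrm{top}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\sign}{\operatorname{sign}}

\title{Most Depth-Two ReLU Networks Are Learnable\\ in Quasi-Polynomial Time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We give a quasi-polynomial-time algorithm for learning random depth-two ReLU networks under an arbitrary input distribution. For $m$ hidden neurons with Gaussian weights in dimension $d$, it reaches error $\epsilon$ in time $\exp(\mathrm{polylog}(md/\epsilon))$. The width is unrestricted, the output weights and biases may be worst-case, and the labels may be noisy. The previous bound, due to Daniely, Srebro and Vardi, is exponential in a power of $1/\epsilon$.
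\end{abstract}

\section{Introduction}

Positive results on learning a wide ReLU network are of two kinds. Moment methods find the hidden neurons and reach high accuracy, but they need a Gaussian or similarly regular input distribution. Kernel methods work under every distribution, but they do not adapt to the neurons, and their cost is exponential in a power of $1/\epsilon$. For worst-case networks, cryptographic evidence says that no polynomial-time algorithm has both advantages \cite{DV21}.

Daniely, Srebro and Vardi \cite{DSV} proposed to keep the distribution worst-case and to make the network random. In this model they learn constant-depth networks of size $\bar d$ in time $\bar d^{\,\mathrm{poly}(1/\epsilon)}$. For certain smooth activations their bound is quasi-polynomial, but for the ReLU it is not. They ask for a polynomial dependence on $1/\epsilon$, and point out that this cannot come from a kernel method.

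We show that at depth two the exponential dependence can be removed. Random ReLU networks of any polynomial width are learnable to any inverse-polynomial accuracy, under every distribution, in time $d^{\,\mathrm{polylog}(d)}$.

One difficulty is that the weights need not be identifiable. If the inputs lie in a union of orthogonal subspaces, the neurons can be permuted separately on each of them. Our algorithm therefore never recovers a weight vector. At each input $x$ it finds the unordered list of neurons whose kink passes near $x$, and it does not match the lists of different inputs.

To find these lists, we view a neuron as a superposition of waves $e^{i\xi w\cdot x}$. We prove that any distribution splits into quasi-polynomially many cells, each of which either has very small diameter or admits a \emph{sharp frequency cut}. This is a linear operator that passes random waves below some frequency and blocks those slightly above it. From the cut we build filters that turn each neuron into a fast carrier times a slow envelope. The slow parts of the second and fourth powers of the filtered signal then define, at every single input, a source separation problem whose solution is the desired list. The list locates the kinks only roughly. One linear regression, based on the linearity of the ReLU on each side of its kink, makes the locations precise. Once the kinks are subtracted, what remains lies close to a known linear space.

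\subsection{Results}

Let $\sigma(t)=\max(t,0)$. We consider targets
\[
f(x)=\sum_{j=1}^m a_j\,\sigma(w_j\cdot x+b_j),
\]
where $w_1,\dots,w_m$ are independent standard Gaussian vectors in $\R^d$. The numbers $a_j,b_j\in[-B,B]$, with $B\ge1$, are arbitrary and may depend on all the $w_j$. The learner sees independent examples $(x,y)$ with $x\sim\mathcal D$, $\E[y\mid x]=f(x)$ and $\mathrm{Var}(y\mid x)\le B^2$. The distribution $\mathcal D$ is unknown, and is fixed before the $w_j$ are drawn.

\begin{theorem}\label{thm:main}
There are an absolute constant $C$ and an algorithm with the following guarantee. For every distribution $\mathcal D$ on the unit ball of $\R^d$, given $m$, $B$ and $\epsilon\in(0,1/2)$, it uses time and sample size $\exp(C\log^C(mdB/\epsilon))$ and returns a hypothesis $h$ with
\[
\E_{w_1,\dots,w_m}\,\E_h\,\E_{x\sim\mathcal D}\,(h(x)-f(x))^2\le\epsilon^2 .
\]
The hypothesis can be evaluated within the same time bound.
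\end{theorem}

We work in the real-number model, and treat eigendecompositions and integrals of explicit smooth univariate functions as exact polynomial-time operations.

\begin{corollary}
For every distribution on $\sqrt d\cdot\mathbb S^{d-1}$, random Xavier ReLU networks of depth two and size $\bar d$ are learnable to expected error $\epsilon$ in time $\exp(\mathrm{polylog}(\bar d/\epsilon))$.
\end{corollary}

For the corollary, divide the inputs by $\sqrt d$ and apply the theorem to each output with $B=O(\bar d/\epsilon)$. The predictions are always bounded by a polynomial in $B$, so the exponentially unlikely event that an output weight exceeds $B$ does not matter.

The theorem does not settle the question of \cite{DSV} in full. The running time is quasi-polynomial, with $C$ in the hundreds, and the depth is two.

\subsection{Related work}

\paragraph{Learning under a regular distribution.}
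Moment methods learn non-degenerate depth-two networks when the inputs are Gaussian or have a known smooth density \cite{JSA,GLM}. Under Gaussian inputs this extends to smoothed networks of polynomial width \cite{ATV}, and networks with positive output weights are now learnable in fully polynomial time \cite{DDWZ,Zheng}. These algorithms depend on the input law through identities that are unavailable in our setting.

\paragraph{Distribution-free learning.}
The closest work is \cite{DSV}. Like the algorithms for norm-bounded networks in \cite{GKKT}, it approximates the activation by a polynomial. Kernel methods need exponentially many features to fit even one ReLU neuron with a bias to inverse-polynomial accuracy \cite{YS,KMS}. For the related worst-case class of functions of $k$ halfspaces, a running time of $2^{\sqrt d(\log d)^{O(k)}}$ was obtained only recently \cite{APS}. Daniely and Vardi \cite{DV20} prove hardness results for random networks when the distribution may depend on the weights.

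\paragraph{Techniques.}
Lemma~\ref{lem:blow} is a version of the quantum blowing-up lemma of Osborne and Winter \cite{OW}. Its proof uses a Chebyshev approximation of a ground-state projection, as in \cite{AKLV}. Describing an operator by its action on waves is the viewpoint of pseudodifferential calculus. Lemma~\ref{lem:sep} adapts source separation by fourth cumulants \cite{Cardoso} and the random contraction method for tensors \cite{LRA}. Placing the test point in a pool with the sample follows \cite{HLW}.

\section{Proof of Theorem \ref{thm:main}}

\subsection{Notation}

After dividing the labels by $B$, we may assume that $|a_j|\le1$ and that the noise has variance at most $1$. Let $M$ be the maximum of $m+d+B/\epsilon$ and a large absolute constant. It suffices to reach expected squared error $M^{-2}$. Let $\lambda$ be the least even integer above $\log M$, and set
\[
N=\lambda^3,\quad \eta=e^{-N},\quad \Delta=\lambda^{110},\quad \xi_*=\lambda^{30}\Delta,\quad \kappa=\lambda^{56}\Delta,\quad \tau=e^{-\lambda^{5/2}},\quad \delta=e^{-\lambda\sqrt{\log\lambda}} .
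\]
We name five orders of magnitude. All implicit constants are absolute.
\begin{center}
\begin{tabular}{ccccc}
\emph{moderate} & \emph{polynomial} & \emph{negligible} & \emph{small} & \emph{tiny}\\
$e^{O(\lambda^2)}$ & $M^{O(1)}$ & $M^{-\omega(1)}$ & $e^{-\Omega(\lambda\log\lambda)}$ & $e^{-\Omega(\lambda^3)}$
\end{tabular}
\end{center}
Tiny quantities absorb moderate factors and fixed powers of $1/\tau$. Small quantities absorb polynomial factors and fixed powers of $1/\delta$. Also, $\delta$ is negligible, and $\tau$ times a moderate quantity is small.

The event $\max_j|w_j|\le M$ fails with probability $e^{-\Omega(M^2)}$. We clip all final predictions to $[-2M^2,2M^2]$, so we may restrict expectations to this event whenever convenient. On it, $|f|\le2M^2$ and $f$ is $M^2$-Lipschitz.

Finite point sets may contain repetitions and carry the uniform probability measure. We write $\|R\|_p=(\E|R|^p)^{1/p}$, where the expectation is over the point and all other randomness. \emph{Efficient} means in time polynomial in $e^{\Delta^4}$ and the number of points. We put $e_u(z)=e^{iu\cdot z}$, and $Z_u$ denotes multiplication by $e_u$. Dot products are bilinear, and $|v|_\Sigma^2=v^*\Sigma v$. For a space of functions $L$, the span of products of $k$ elements of $L$ is $L^k$. The letter $w$ always denotes a standard Gaussian vector.

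Fix an even smooth $\chi:\R\to[0,1]$ that equals $1$ on $[-1,1]$, vanishes outside $[-2,2]$, and satisfies $|\chi^{(k)}|\le O(k^2)^k$ for $k\ge1$. With $\hat g(\omega)=\int g(y)e^{i\omega y}dy$, these bounds give $|\hat\chi(\omega)|=O(e^{-c\sqrt{|\omega|}})$. Let $\beta$ be the probability density proportional to $\chi(2y)$. Then $\hat\beta$ is real, $|\hat\beta|\le1$, and $|1-\hat\beta(\omega)|\le\omega^2$.

\subsection{Some preliminaries}

For a function $R$ of $w$, let $R^{=k}$ be its Hermite component of degree $k$, and let $U_\rho R=\sum_k\rho^kR^{=k}$. For $|\rho|\le1$ we have $U_\rho R(w)=\E_gR(\rho w+\sqrt{1-\rho^2}g)$, with $g$ standard Gaussian. For a function $R(z,w)$ define
\[
[R]_z^2=\sum_k\lambda^{20k}\,\E_w|R^{=k}(z,w)|^2,\qquad [R]^2=\E_z[R]_z^2 .
\]
Gaussian hypercontractivity \cite{OD} states that $\|U_\rho R\|_p\le\|R\|_2$ when $p\ge2$ and $\rho^2\le1/(p-1)$. Hence, for $2\le p\le4N$,
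\begin{equation}\label{eq:hyper}
(\E_w|R(z,w)|^p)^{1/p}\le[R]_z,\qquad (\E_w|R^{>N}(z,w)|^p)^{1/p}\le\eta\,[R]_z .
\end{equation}

In the identity $\sigma(t)=\frac t2+\frac1{2\pi}\int_\R\frac{1-\cos\xi t}{\xi^2}d\xi$, remove the range $|\xi|<\eta^{1/4}$ and replace $t/2$ by $\sin(\eta^{1/4}t)/(2\eta^{1/4})$. For polynomial $|t|$ this gives
\begin{equation}\label{eq:fourier}
\sigma(t)=\int e^{i\xi t}d\nu(\xi)+\text{tiny},
\end{equation}
where $\nu$ has total variation $O(\eta^{-1/4})$ and has density $\nu(\xi)=-1/(2\pi\xi^2)$ on $|\xi|\ge1$.

Let $\Zc$ be a finite subset of the unit ball. Let $\Gamma_S$ be the operator on $L_2(\Zc)$ with kernel $e^{-S|z-z'|^2/2}$. It is the expected projection on $e_{\sqrt Sw}$, so it is positive semidefinite with trace $1$. Bounding its row sums,
\begin{equation}\label{eq:row}
\|\Gamma_S\|\le e^{-S/8}+\max_z\Pr_{z'}(|z-z'|\le1/2).
\end{equation}
Let $\tp_S(D)$ be the sum of its $D$ largest eigenvalues. This is the maximum of $\|Pe_{\sqrt Sw}\|_2^2$ over fixed orthogonal projections $P$ of rank at most $D$. It is non-increasing in $S$, because $\Gamma_{S+S'}$ is an average of unitary conjugates of $\Gamma_S$.

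For any operator $P$ on $L_2(\Zc)$, put $A_n(w)=Z_{-\sqrt nw}PZ_{\sqrt nw}$ and $P^{(S)}=\E_wA_S(w)$. The kernel of $P^{(S)}$ is that of $P$ multiplied by $e^{-S|z-z'|^2/2}$. The formula for $U_\rho$ gives
\begin{equation}\label{eq:twirl}
Z_{-\xi w}P^{(S)}Z_{\xi w}=\sum_k(\xi/\sqrt n)^kA_n^{=k}(w),\qquad n=S+\xi^2 .
\end{equation}

\subsection{Some technical lemmas}

\begin{lemma}\label{lem:prod}
Let $A(w)$ be an operator on $L_2(\Zc)$ of norm at most $1$ for every $w$. If $|q_k|\le\lambda^{-15k}$ and $|\rho|\le\lambda^{-15}$, then every $J(z,w)$ satisfies $\big[\sum_kq_kA^{=k}\,U_\rho J\big]\le2\|J\|_2$.
\end{lemma}
\begin{proof}
Let $R=J^{=l}$ and $R'=A^{=k}R$, which has degree at most $k+l$ in $w$. The function $y\mapsto\E\langle(U_yA)R,R'\rangle$ is a polynomial of degree at most $k+2l$, bounded by $\|R\|_2\|R'\|_2$ on $[-1,1]$. Its coefficient of $y^k$ is $\|R'\|_2^2$. A polynomial of degree $n$ bounded by $1$ on $[-1,1]$ has coefficients at most $(1+\sqrt2)^n$. So $\|R'\|_2\le3^{k+2l}\|J\|_2$. Now use $[R']\le\lambda^{10(k+l)}\|R'\|_2$ and sum over $k$ and $l$.
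\end{proof}

The next lemma turns a space that captures a little of a random wave into a slightly larger one that captures nearly all of it.

\begin{lemma}\label{lem:blow}
If $S\ge\Delta$ and $\tp_S(D)\ge\eta$, then we can efficiently find a subset of $\Zc$ of measure at least $\eta/2$ on which $\tp_S\big(D\,e^{O(\sqrt SN\lambda)}\big)\ge1-\eta$.
\end{lemma}
\begin{proof}
In this proof, norms and inner products are over $w$ only. Let $\phi_z(w)=e^{i\sqrt Sw\cdot z}$. The singular value decomposition of this kernel gives a projection $\Pi$ on functions of $w$, of rank at most $D$, with $\E_z\|\Pi\phi_z\|^2=\tp_S(D)$. We take the points with $\|\Pi\phi_z\|^2\ge\eta/2$. They have measure at least $\eta/2$ and can be read from the eigenvectors of $\Gamma_S$.

Fix such a point, and let $u$ be the part of $\Pi\phi_z$ of degree at most $10S$. The squared norms of the Hermite components of $\phi_z$ form a Poisson distribution of mean at most $S$. Thus $\|u\|\le1$ and $|\langle u,\phi_z\rangle|\ge\eta/2-e^{-S/2}\ge\eta/4$.

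The operator $\Hc=\sum_k\partial_k^*\partial_k$ multiplies each Hermite component by its degree. Its conjugate
\[
\Hc_z=\phi_z\Hc\bar\phi_z=\Hc+i\sqrt S\sum_kz_k(\partial_k-\partial_k^*)+S|z|^2
\]
has spectrum $\{0,1,2,\dots\}$, and its kernel is spanned by $\phi_z$. It raises degrees by at most one, and has norm at most $40S$ on polynomials of degree at most $20S$.

A rescaled Chebyshev polynomial $p$ of degree $l=\Theta(\sqrt SN)\le10S$ satisfies $p(0)=1$, $|p|\le\eta^2$ on $[1,1000S]$, and $|p(y)|\le(6y/(1000S))^l$ for $y\ge1000S$. The spectrum above $1000S$ therefore contributes at most $(6/(1000S))^l\|\Hc_z^lu\|\le4^{-l}$ to $p(\Hc_z)u$. It follows that
\[
\|p(\Hc_z)u-\langle u,\phi_z\rangle\phi_z\|\le2\eta^2 .
\]
All the $\Hc_z$ lie in the span of $d+2$ fixed operators, including the identity, and all the $u$ lie in a fixed space of dimension at most $D$. So each selected $\phi_z$ is within $8\eta$ of one fixed space of dimension at most $D(d+2)^l$. The singular value decomposition on the subset finishes the proof.
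\end{proof}

\begin{lemma}\label{lem:sep}
Let $c_1,\dots,c_m$ be complex vectors of moderate dimension. Put $G_j=2\re(c_jc_j^*)$ and assume $\sum_jG_j\preceq I$. Call $j$ \emph{exposed} if $G_j$ has two eigenvalues of size at least $1-\varepsilon$, where $\varepsilon$ is small. Suppose we know the coefficients of $F(\gamma)=\sum_j(\gamma^\top G_j\gamma)^2$ up to tiny error. Then, except with small probability, we can efficiently find vectors $\hat c$ that correspond to distinct indices $j$, including all exposed ones. Each satisfies $|\hat c-c_j|=O(\delta^5)$ after multiplication by a phase and possibly conjugation.
\end{lemma}
\begin{proof}
We may assume $\varepsilon\ge\lambda^{-\lambda}$. For $|g|$ moderate we know, up to tiny error, the matrix
\[
H(g)=\tfrac14\nabla^2F(g)=\sum_j\big((g^\top G_jg)\,G_j+2G_jgg^\top G_j\big).
\]
Draw $g$ standard Gaussian and diagonalize the estimate of $H(g)$. Retain the unit eigenvectors $e$ at which the estimate of $F(e)$ is at least $1-\delta^{20}$.

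Let $j$ be exposed, and let $P_j$ project on the range of $G_j$. Then $\|G_j-P_j\|\le\varepsilon$, and $\|G_lP_j\|\le\sqrt\varepsilon$ for $l\ne j$. Only a projection of $g$ of dimension at most $2m$ enters $H(g)$, and it has norm at most $M$ except with tiny probability. So $H(g)$ is within $M^{O(1)}\sqrt\varepsilon$ of a block diagonal matrix. The block on the range of $P_j$ has eigenvalues $3|P_jg|^2$ and $|P_jg|^2$. The other block has rank at most $2m$ and depends only on $(I-P_j)g$. Since $|P_jg|^2$ has bounded density, $3|P_jg|^2$ is at distance at least $\varepsilon^{1/4}$ from all other eigenvalues, except with probability $O(m\varepsilon^{1/4})$. In that case some computed eigenvector is at small distance from the range of $P_j$, and it is retained.

Conversely, let $e$ be retained. Since $\sum_je^\top G_je\le1$, some $j$ has $e^\top G_je\ge1-2\delta^{20}$. Then $H(e)-2ee^\top=G_j+O(\delta^{10})$ in operator norm. Estimates with different $j$ are at distance at least $1/2$, so repetitions can be removed. Write a nearest positive semidefinite matrix of rank at most two as $\hat G=2\re(\hat c\hat c^*)$. By the Powers--St{\o}rmer inequality \cite{PS}, $\|\hat G^{1/2}-G_j^{1/2}\|_F^2\le\|\hat G-G_j\|_{\rm tr}=O(\delta^{10})$. So the two-column factors $(\re\hat c,\im\hat c)$ and $(\re c_j,\im c_j)$ are $O(\delta^5)$-close after an orthogonal map of $\R^2$.
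\end{proof}

\subsection{Reduction to a single cell}

We first consider a known finite \emph{pool} of inputs, independent of the $w_j$. A \emph{query} is a function $q$ on the pool with $\E_xq^2\le1$. Its answer is $\E_x[fq]$ up to an error of $1/Q$, where $Q=\exp(O(\Delta^4))$ also bounds the number of queries.

Consider a subset of the pool contained in a ball with center $x_0$ and radius $r\in[M^{-4},1]$. Let $\Zc$ be its image under $z=(x-x_0)/r$. We call it a \emph{regular cell} if
\begin{equation}\label{eq:spread}
\max_z\Pr_{z'}(|z-z'|\le1/2)\le e^{-\Delta^3}
\end{equation}
and we are given $S_*\in[\lambda^{100}\Delta^2,\lambda^{102}\Delta^2]$ and a real orthogonal projection $P$ of rank at most $e^{\Delta^3}$ with
\begin{equation}\label{eq:cut}
\|(I-P)e_{\sqrt nw}\|_2\le2\sqrt\eta\ \text{ for }0\le n\le S_*,\qquad \|Pe_{\sqrt nw}\|_2\le\sqrt\eta\ \text{ for }n\ge S_*+\kappa .
\end{equation}
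This is the sharp cut. Its width $\kappa$ is not much more than $\sqrt{S_*}$.

\begin{lemma}\label{lem:cell}
In any nonempty subset of the pool we can efficiently find a subset of relative measure at least $e^{-\Delta^4}$ that either lies in a ball of radius $M^{-4}$ or is a regular cell.
\end{lemma}
\begin{proof}
Start with $r=1$. While some ball of radius $r/2$, centered at a current point, contains an $e^{-2\Delta^3}$ fraction of the current points, pass to that ball. After $O(\lambda)$ steps either $r\le M^{-4}$ and we are done, or no such ball exists. In the latter case every subset of relative measure at least $e^{-\Delta^3}$ satisfies \eqref{eq:spread}.

We now maintain $S$ and $D$ such that $\tp_S(D)\ge1-\eta$ on the current set. Initially $S=S_0:=\lambda^{100}\Delta^2$ and $D=(d+1)^{10S_0}$, which works by Hermite truncation. While $\tp_{S+\kappa}(\lceil D/\eta^2\rceil)\ge\eta$, apply Lemma~\ref{lem:blow}, pass to the subset it gives, and replace $S$ by $S+\kappa$.

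As long as $S\le\lambda^2S_0$, a round increases $\log D$ by $O(\lambda^{55}\Delta)\le\kappa/20$, and there have been at most $\lambda^{46}\Delta$ rounds. So the current set has relative measure at least $e^{-\Delta^3}$, and \eqref{eq:row} gives
\[
\tfrac12\le\tp_S(D)\le2De^{-S/8}\le2\exp(10\lambda S_0+S/20-S/8).
\]
Hence $S=O(\lambda S_0)$, and the process stops at some $S_*\le\lambda^2S_0$.

Let $P$ project on the sum of the top $D$-dimensional eigenspaces of the $\Gamma_n$, over $\sqrt n\in\eta\mathbb Z\cap[0,\sqrt{S_*}]$. Its rank is at most $D/\eta^2\le e^{\Delta^3}$. Both parts of \eqref{eq:cut} follow from the monotonicity of $\tp_n$, with $\|e_{aw}-e_{a'w}\|_2\le|a-a'|$ covering the values between grid points.
\end{proof}

\begin{theorem}\label{thm:cell}
Given a regular cell, we can efficiently compute, without queries, a subset $\Gc$ containing at least half of it. With queries, we can efficiently compute a function $h$ such that $\|h-f\|_2^2\le M^{-3}$ on $\Gc$.
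\end{theorem}

We explain why this implies Theorem~\ref{thm:main}. Apply Lemma~\ref{lem:cell} to the points of the pool that have no prediction yet. On a cell of radius $M^{-4}$, predict the mean of $f$. On a regular cell, use Theorem~\ref{thm:cell} to predict on $\Gc$. After $O(\lambda e^{\Delta^4})$ rounds the remaining measure is at most $M^{-8}$, and there we predict $0$. The cells do not depend on the weights, and each has measure at least $M^{-8}e^{-\Delta^4}$, so queries on a cell are rescaled queries on the pool. The expected squared error on the pool is $O(M^{-3})$.

The learner stores $Q^{20}$ examples. To predict at $x$, it forms a randomly ordered pool from their inputs and $x$, and runs the above procedure. It answers each query by averaging $y\,q$ over $Q^5$ fresh uniform draws from the pool. Except with probability $O(Q^{-8})$, no index is drawn twice and $x$ is not drawn. The run can thus be coupled to one in which every draw receives a fresh label. In that run, all answers are within tolerance except with probability $O(M^4/Q^2)$, by Chebyshev's inequality. That run is also symmetric in the pool points, so its expected error at $x\sim\mathcal D$ equals its expected error on the pool.

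It remains to prove Theorem~\ref{thm:cell}. Replacing $a_j$ by $ra_j$, we can write, on the cell,
\[
f=\sum_ja_j\sigma(t_j),\qquad t_j=w_j\cdot z+b_j',\qquad |a_j|\le1,\qquad |t_j|\le2M^5 .
\]
The offsets $b_j'$ depend on the weights. This does no harm, since we estimate each wave separately, and an offset only multiplies a wave by a constant of modulus one.

\subsection{Defining the filters}

Let $A_n$ be defined from the projection $P$ of \eqref{eq:cut}, and put $J_n=A_n(w)1-\mathbf 1\{n\le S_*\}$. Then $\|J_n\|_2\le1$ for all $n$, and $\|J_n\|_2\le2\sqrt\eta$ unless $n\in[S_*,S_*+\kappa]$. The \emph{symbol} of an operator $T$ is the function of $(z,w)$ given by $\Theta_T(\xi)=Z_{-\xi w}Te_{\xi w}$. For smooth $\Omega$ supported in $(-S_*/2,S_*/2)$, let
\[
T[\Omega]=-\int\Omega'(y)\,P^{(S_*-y)}\,dy .
\]
By \eqref{eq:twirl},
\begin{equation}\label{eq:symbol}
\Theta_{T[\Omega]}(\xi)=\Omega(\xi^2)-\int\Omega'(S_*-n+\xi^2)\,U_{\xi/\sqrt n}J_n\,dn .
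\end{equation}

We use three band-pass filters $T_\alpha=T[\Omega_\alpha]$, $\alpha=0,1,2$. Here $\Omega_\alpha$ vanishes on $(-\infty,0]$, and for $\xi>0$
\[
\nu(\xi)\,\Omega_\alpha(\xi^2)=\frac1{\Delta_\alpha}\beta\Big(\frac{\xi-\xi_\alpha}{\Delta_\alpha}\Big),
\]
where $(\xi_\alpha,\Delta_\alpha)$ is $(\xi_*,\lambda^{10}\Delta)$, $(\xi_*,\Delta)$ and $(\xi_*+\Delta,\Delta)$, respectively. The first filter will detect a nearby kink, and the other two will locate it.

Further filters tell the neurons apart. Let
\[
\Xi(y)=\big(\cos(y/\xi_*^2-1)+\sin(y/\xi_*^2-1)\big)\,\chi\big(y/(\lambda^4\xi_*^2)\big).
\]
By Leibniz's rule, $|\Xi^{(k)}|=O(\xi_*^{-2k})$ for $k\le\lambda+2$. For a polynomial $p$, let $K[p]$ be the operator whose kernel is that of $T[\Xi]$ multiplied by $p(z'-z)$. For each monomial $\alpha$ of degree $\lambda$ or $\lambda+1$, let $T_\alpha=K[\alpha]T_1$. Let $\Ac$ consist of $0,1,2$ and these monomials. Its size is moderate. All the $T_\alpha$ are real and have moderate norm, since multiplying a kernel by $z_k'-z_k$ amounts to taking a commutator with $z_k$.

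\begin{lemma}\label{lem:env}
Without queries, we can efficiently compute a set $\Gc\subseteq\Zc$ of measure at least $1/2$, and a real space $L$ of functions on $\Gc$ that contains the affine functions and has dimension at most $\exp(\lambda^{26}\Delta^2)$, with the following property. There are random \emph{envelopes} $\theta_j=(\theta_{j,\alpha})_{\alpha\in\Ac}$, whose entries lie in $L+iL$ and are bounded by $\exp(\lambda^{26}\Delta^2)$, and random vectors $\gamma_j,\gamma_j'\in\R^\Ac$ of moderate norm, such that on $\Gc$:
\begin{enumerate}
\item[(a)] $\|T_\alpha\sigma(t_j)-2\re(e^{i\xi_*t_j}\theta_{j,\alpha})\|_2$ is tiny, and $\|\theta_{j,\alpha}\|_N$ is moderate.
\item[(b)] In $\|\cdot\|_N$, the functions $\theta_{j,0},\theta_{j,1},\theta_{j,2}$ are within $\lambda^{-70}$ of $\hat\beta(\lambda^{10}\Delta t_j)$, $\hat\beta(\Delta t_j)$, $e^{i\Delta t_j}\hat\beta(\Delta t_j)$.
\item[(c)] $\|\theta_{j,0}\mathbf 1\{|\Delta t_j|>\lambda^{-5}\}\|_2$ is small.
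\item[(d)] In $\|\cdot\|_N$, the functions $\theta_j\cdot\gamma_j$ and $\theta_j\cdot\gamma_j'$ are within $\lambda^{-18}$ of $\hat\beta(\Delta t_j)$ and $i\hat\beta(\Delta t_j)$.
\item[(e)] For $l\ne j$, $\|\theta_l\cdot\gamma_j\|_2$ and $\|\theta_l\cdot\gamma_j'\|_2$ are small.
\end{enumerate}
\end{lemma}
\begin{proof}
Write $\Theta_\alpha$ for the symbol of $T_\alpha$. Call $\mathcal I=[\xi_*-2\lambda^{10}\Delta,\xi_*+2\lambda^{10}\Delta]$ the \emph{band}.

\smallskip\noindent\emph{Outside the band.}
Let $|\xi|\notin\mathcal I$ and $\alpha\in\{0,1,2\}$. Then $\Omega_\alpha(\xi^2)=0$, and since $\kappa/\xi_*=\lambda^{26}$, no $n\in[S_*,S_*+\kappa]$ contributes to \eqref{eq:symbol}. So $\|\Theta_\alpha(\xi)\|_2$ is at most $\sqrt\eta$ times a moderate factor. The same follows for all $\alpha\in\Ac$. By \eqref{eq:fourier}, the first part of (a) holds for
\begin{equation}\label{eq:env}
\theta^0_{j,\alpha}=\int_{\mathcal I}\nu(\xi)\,e^{i(\xi-\xi_*)t_j}\,\Theta_\alpha(\xi)\,d\xi\qquad(w=w_j).
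\end{equation}

\smallskip\noindent\emph{Inside the band.}
For $\xi\in\mathcal I$, every ratio $\xi/\sqrt n$ that occurs is at most $2\lambda^{-20}$. For $\alpha\in\{0,1,2\}$ we have $|\Omega_\alpha'|=O(\xi_*/\Delta^2)$, so
\begin{equation}\label{eq:junk}
|\nu(\xi)|\,\big[\Theta_\alpha(\xi)-\Omega_\alpha(\xi^2)\big]\le|\nu(\xi)|\int|\Omega_\alpha'(S_*-n+\xi^2)|\,\|J_n\|_2\,dn=O(\lambda^{26}/\Delta^2).
\end{equation}
For a monomial $\alpha$, we can write $K[\alpha]=\tilde K^{(S_*/2)}$ with $\tilde K$ of moderate norm. Also $\Theta_\alpha(\xi)=Z_{-\xi w}K[\alpha]Z_{\xi w}\,\Theta_1(\xi)$. By \eqref{eq:twirl}, \eqref{eq:symbol} and Lemma~\ref{lem:prod}, $[\Theta_\alpha(\xi)]$ is moderate.

\smallskip\noindent\emph{Decay away from the kink.}
Insert \eqref{eq:symbol} into \eqref{eq:env} with $\alpha=0$, and suppose $|\Delta t_j|>\lambda^{-5}$. The main term $\hat\beta(\lambda^{10}\Delta t_j)$ is small, and the values $n\notin[S_*,S_*+\kappa]$ contribute a tiny amount. For the other $n$, the coefficient of $J_n^{=k}$ is, up to a phase, the Fourier transform at $t_j$ of
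\[
\Phi(\xi)=\nu(\xi)\,\Omega_0'(S_*-n+\xi^2)\,(\xi/\sqrt n)^k\qquad(\xi>0).
\]
This function is supported inside $\mathcal I$. It has the form $\Phi_1\beta(\Phi_3)+\Phi_2\beta'(\Phi_3)$, where $\Phi_1,\Phi_2=O(2^{-k})$ and $\Phi_3=O(1)$ are analytic within distance $\lambda^{10}\Delta$ of $\mathcal I$. Cauchy's estimates and the chain rule give $|\Phi^{(\lambda)}|\le2^{-k}\,O(\lambda^4/(\lambda^{10}\Delta))^\lambda$. Integrating by parts $\lambda$ times bounds the coefficient by $2^{-k}\Delta^{O(1)}O(1/\lambda)^\lambda$. Summing over $k$ and integrating over $n$ proves (c) for $\theta^0$.

\smallskip\noindent\emph{A filter tuned to one neuron.}
For $s\in\{\lambda,\lambda+1\}$ let
\[
p_w(u)=(\xi_*/2)^s\,\partial_\zeta^s\exp\big(i\zeta\,w\cdot u+\zeta^2|u|^2/2\big)\Big|_{\zeta=0}.
\]
This is $i^s$ times a real homogeneous polynomial of degree $s$, with moderate coefficients when $|w|\le M$. Multiplying the kernel of $P^{(S)}$ by the exponential above, at $u=z'-z$, gives $Z_{-\zeta w}P^{(S-\zeta^2)}Z_{\zeta w}$. So \eqref{eq:twirl} yields
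\[
Z_{-\xi w}K[p_w]Z_{\xi w}=\int\sum_kq_k(n)\,A_n^{=k}(w)\,dn,
\]
where
\[
q_k(n)=-(\xi_*/2)^s\,n^{-k/2}\,\partial_\zeta^s\Big(\Xi'(S_*-n+\xi^2+2\xi\zeta)\,(\xi+\zeta)^k\Big)\Big|_{\zeta=0}.
\]
The integral is over an interval of length $O(\lambda^4\xi_*^2)$.

For $\xi=0$ only $k=s$ survives, and $\int|q_s|\le O(\lambda^4)(s\lambda^{-20})^s$ is small. If $R$ is independent of $w$, then $\|A_n^{=s}(w)R\|_2\le\|R\|_2$. Taking $w=w_j$ and $R=T_1e_{\xi w_l}$, we conclude that
\begin{equation}\label{eq:block}
\|K[p_{w_j}]T_1e_{\xi w_l}\|_2\ \text{ is small for all $\xi$ and all $l\ne j$.}
\end{equation}

For $\xi\in\mathcal I$, Leibniz's rule gives $|q_k(n)|=O(\xi_*^{-2})\big((1+s)\xi/\sqrt n\big)^k=O(\xi_*^{-2}\lambda^{-15k})$. We apply the operator to the two terms of $\Theta_1(\xi)$ in \eqref{eq:symbol}. On the constant function $1$ it gives
\[
(\xi\xi_*)^s\,\Xi^{(s)}(\xi^2)+\int\sum_kq_k(n)J_n^{=k}\,dn .
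\]
The first term is $\varsigma_s+O(\lambda^{-19})$ for a fixed sign $\varsigma_s$. The second has $[\,\cdot\,]$-norm $O(\kappa/\xi_*^2)=O(1/\Delta)$. On the integral term of \eqref{eq:symbol}, Lemma~\ref{lem:prod} shows that the operator multiplies the bound \eqref{eq:junk} by $O(\lambda^4)$. Altogether,
\begin{equation}\label{eq:pass}
|\nu(\xi)|\,\big[\varsigma_sZ_{-\xi w}K[p_w]T_1e_{\xi w}-\Omega_1(\xi^2)\big]=O(\lambda^{-19})\,|\nu(\xi)\Omega_1(\xi^2)|+O(\lambda^{30}/\Delta^2).
\end{equation}
Let $\gamma_j$ be the coefficient vector of $\varsigma_sp_{w_j}$ for $s=\lambda$, and $\gamma_j'$ that of $i\varsigma_sp_{w_j}$ for $s=\lambda+1$. Both are real, since $\lambda$ is even. By \eqref{eq:block}, (e) holds for $\theta^0$.

\smallskip\noindent\emph{The set $\Gc$ and the space $L$.}
Replace the integral in \eqref{eq:env} by its Riemann sum on a grid of spacing $\eta$. The change is tiny in $\|\cdot\|_2$, because the integrand has a moderate Lipschitz constant in that norm.

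Consider six functions of $z$: the Riemann sums of the three left sides of \eqref{eq:junk} and the two left sides of \eqref{eq:pass}, with $[\,\cdot\,]_z$ in place of $[\,\cdot\,]$, and the Riemann sum of $\sum_\alpha[\Theta_\alpha(\xi)]_z$. Their means are $O(\lambda^{-74})$, $O(\lambda^{-19})$ and moderate, respectively. They have closed forms, since each symbol is a finite sum of exponentials in $w$ and their $\zeta$-derivatives. Let $\Gc$ be the set where all six are at most $12$ times their means. By \eqref{eq:hyper} and Minkowski's inequality, the Riemann sums satisfy (b), (d) and the moment bound in (a) on $\Gc$, with room to spare.

Finally, replace each $\Theta_\alpha(\xi)$ by its part of degree at most $N$. Replace $e^{i(\xi-\xi_*)w_j\cdot z}$ by the first $l=\lambda^{24}\Delta^2$ terms of its Taylor series, whose remainder has $\|\cdot\|_{4N}$-norm at most $(2\lambda^{10}\Delta\sqrt{4Nl})^l/l!\le2^{-l}$. By \eqref{eq:hyper} and H\"older's inequality, the total change is tiny in $\|\cdot\|_N$. The result is $\theta_{j,\alpha}$.

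Let $L$ be spanned by the monomials in $z$ of degree at most $l$, and by their products with the real and imaginary parts of the Hermite coefficients of degree at most $N$ of the $\Theta_\alpha(\xi)$, for $\xi$ in the grid. Then $\theta_{j,\alpha}\in L+iL$. Both $\dim L$ and, for $|w_j|\le M$, the maximum of $|\theta_{j,\alpha}|$ are $e^{O(\lambda l)}$.
\end{proof}

\subsection{Separating the neurons at a point}

From now on all functions are on $\Gc$. Products of envelopes are the slow functions, and the next lemma says that a fast wave stays invisible after multiplication by one. Write $t=(t_1,\dots,t_m)$.

\begin{lemma}\label{lem:fast}
Let $\Pi$ project on a subspace of $L^{N/2}$. Let $R\in L^{N/2}+iL^{N/2}$ be any random function bounded by $\exp(\lambda^{29}\Delta^2)$. For every fixed $\mu\in\R^m$ with $|\mu|\ge\lambda^{15}\Delta$, we have $\|\Pi(Re^{i\mu\cdot t})\|_2\le\eta$.
\end{lemma}
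\begin{proof}
Let $\Pi'$ project on $L^N$, and let $u=\sum_j\mu_jw_j$. If $q$ is in the range of $\Pi$, then $\bar Rq$ is in the complexified range of $\Pi'$. So $\|\Pi(Re^{i\mu\cdot t})\|_2\le\exp(\lambda^{29}\Delta^2)\|\Pi'e_u\|_2$. The vector $u$ is Gaussian with covariance $|\mu|^2I$, and \eqref{eq:spread} holds on $\Gc$ up to a factor of $2$. By \eqref{eq:row}, $\|\Pi'e_u\|_2^2\le2\exp(\lambda^{29}\Delta^2-\lambda^{30}\Delta^2/8)$.
\end{proof}

Put $c_j=a_j\theta_j$ and $Y=\sum_j2\re(e^{i\xi_*t_j}c_j)$. Each $T_\alpha$ has Hilbert--Schmidt norm at most $e^{\Delta^3}$. We can therefore estimate $T_\alpha f$ by querying its right singular vectors with singular value above $\eta$. Clip the estimates to $[-1/\tau,1/\tau]$, and call the resulting vector $\hat Y$. By Lemma~\ref{lem:env}(a), $\|\hat Y^{\otimes k}-Y^{\otimes k}\|_2$ is tiny for $k\le4$.

Expand $Y^{\otimes k}$. Each term is a product of envelopes and their conjugates times $e^{i\mu\cdot t}$, with $\mu\in\xi_*\mathbb Z^m$. By Lemma~\ref{lem:fast}, the terms with $\mu\ne0$ have tiny projection on $L^4$. The sum of the other terms has entries in $L^4$, and equals
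\[
Y^{(k)}=\E_\zeta\Big(\sum_j2\re(\zeta_jc_j)\Big)^{\otimes k},
\]
where the $\zeta_j$ are independent and uniform on the unit circle. So projecting $\hat Y^{\otimes k}$ on $L^4$ estimates $Y^{(k)}$ with tiny error in $\|\cdot\|_2$. With $G_j=2\re(c_jc_j^*)$, additivity of cumulants gives
\[
Y^{(2)}=\sum_jG_j,\qquad 2(\gamma^\top Y^{(2)}\gamma)^2-\tfrac23\,Y^{(4)}\cdot\gamma^{\otimes4}=\sum_j(\gamma^\top G_j\gamma)^2 .
\]

At each $z\in\Gc$ the algorithm does the following. Let $\Sigma$ be $\tau I$ plus the positive part of the estimate of $Y^{(2)}$. Apply Lemma~\ref{lem:sep} to the vectors $\Sigma^{-1/2}c_j$, and multiply the outputs by $\Sigma^{1/2}$. \emph{Keep} the resulting vectors $\hat c$ that have $|\hat c_0|\ge\delta$. Keep nothing if there are more than $m$ of them, or if one has $|\hat c|_{\Sigma^{-1}}>2$ or $|\hat c_1|>2$. For each kept vector compute
\[
\hat y=\lambda^{30}\arg(\hat c_2\overline{\hat c_1}),\qquad \hat v=\im(\hat c\,\overline{\hat c_1}),\qquad \hat s=\sign\big(2\re(\hat c\hat c^*)\,\Sigma^{-1}\hat Y\big)_1 .
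\]
These do not depend on the phase of $\hat c$. Conjugating $\hat c$ negates $\hat y$ and $\hat v$. Everything computed later is invariant under this change, so in the analysis we choose the phase and conjugation freely.

The ideal counterparts of these quantities are $v_j=\im(c_j\overline{c_{j,1}})$ and $\xi_*t_j+\varphi_j$, where
\[
\varphi_j=\lambda^{30}\,\im\sum_{k=1}^\lambda\frac{(1-\theta_{j,1})^k-(1-\theta_{j,2})^k}{k}-\xi_*t_j\ \in L^\lambda .
\]

An \emph{outcome} consists of $z$, the network, and the algorithm's randomness. Call it \emph{accurate} if the estimates of $Y$, $Y^{(2)}$ and $Y^{(4)}$ have tiny error at $z$, and the $\|\cdot\|_N$ bounds of Lemma~\ref{lem:env} hold at $z$ up to a factor of $3$. Call it \emph{ordinary} if, in addition, the quantities in (c) and (e) are small at $z$ and the procedure of Lemma~\ref{lem:sep} succeeds. By Markov's inequality, an outcome is accurate except with tiny probability, and ordinary except with small probability. On accurate outcomes $\sum_jG_j\preceq\Sigma\preceq\sum_jG_j+2\tau I$, so Lemma~\ref{lem:sep} applies and $|c_j|_{\Sigma^{-1}}\le1$.

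\begin{lemma}\label{lem:list}
On an accurate outcome, $|\varphi_j|\le\lambda^{-30}$ whenever $|\Delta t_j|\le\lambda^{-5}$. On an ordinary outcome:
\begin{enumerate}
\item[(i)] The kept vectors correspond to distinct neurons with $|a_j|\ge\delta/2$ and $|\Delta t_j|\le\lambda^{-5}$.
\item[(ii)] Every neuron with $|a_j|\ge2\delta$ and $|\xi_*t_j|\le\lambda^7$ is kept.
\item[(iii)] For a kept neuron, $|\hat v-v_j|_{\Sigma^{-1}}$ and $|\hat y-\xi_*t_j-\varphi_j|$ are negligible. If $|\hat y|\le1$, then $\hat s=\sign a_j$.
\end{enumerate}
\end{lemma}
\begin{proof}
Suppose $|\Delta t_j|\le\lambda^{-5}$. By (b), $\theta_{j,1}$ and $\theta_{j,2}$ are within $2\lambda^{-5}$ of $1$, and $\arg(\theta_{j,2}/\theta_{j,1})=\Delta t_j+O(\lambda^{-70})$. By the series for the logarithm, $\xi_*t_j+\varphi_j$ equals $\lambda^{30}\arg(\theta_{j,2}/\theta_{j,1})$ up to a small error. This proves the first claim.

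Now let the outcome be ordinary, and suppose also that $|a_j|\ge\delta/2$. For $\gamma=\gamma_j\cos\omega+\gamma_j'\sin\omega$, part (d) gives $\gamma^\top G_j\gamma\ge a_j^2$, while $\gamma^\top(\Sigma-G_j)\gamma$ is small by (e). So $j$ is exposed.

Every output of Lemma~\ref{lem:sep} has $|\hat c-c_j|_{\Sigma^{-1}}=O(\delta^5)$. For $\alpha\in\{0,1,2\}$ we have $\Sigma_{\alpha\alpha}=O(m)$, and hence $|\hat c_\alpha-c_{j,\alpha}|\le\delta^4$. Parts (b) and (c) now give (i). If $|\xi_*t_j|\le\lambda^7$, then $\theta_{j,0}=1+o(1)$, which gives (ii). The estimates for $\hat v$ and $\hat y$ follow because $|c_{j,1}|,|c_{j,2}|\in[\delta/4,2]$ for a kept neuron.

A kept neuron is exposed. So $\Sigma^{-1/2}G_j\Sigma^{-1/2}$ fixes $\Sigma^{-1/2}c_j$ and annihilates each $\Sigma^{-1/2}c_l$, $l\ne j$, up to small errors. The number whose sign is $\hat s$ is therefore within $\delta^4$ of $2a_j\re(e^{i\xi_*t_j}\theta_{j,1})$. If $|\hat y|\le1$, this real part is at least $1/2$.
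\end{proof}

\subsection{Locating the kinks precisely}

The error $\varphi_j$ is only inverse polylogarithmic, but it is a slow function. We remove its effect with a test function that vanishes near the kink and is invisible to slow functions.

Let $y_0,\dots,y_N$ be the extrema of the degree-$N$ Chebyshev polynomial of the interval $[3,3+N^2]$. Let $\ell_k$ be the Lagrange weights with $\sum_k\ell_kp(y_k)=p(0)$ for all $p$ of degree at most $N$. Their signs alternate, so $\sum_k|\ell_k|$ is the absolute value of that Chebyshev polynomial at $0$, which is $O(1)$. Put
\[
\psi(y)=\sum_k\ell_k\,\chi(y-y_k),\qquad \phi(y)=\psi(y)-\psi(-y).
\]
Then $\psi$ is supported in $[1,N^2+5]$. By Taylor expansion of $e^{i\omega y}$,
\begin{equation}\label{eq:gap}
|\hat g(\omega)|\ \text{ is tiny for }\ |\omega|\le\lambda^{-15}\ \text{ and }\ g\in\{\phi,\ \psi-\chi\}.
\end{equation}
For smooth $g$ write
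\[
\Tc_jg=\sum_{k<\lambda}g^{(k)}(\xi_*t_j)\,\varphi_j^k/k!\,.
\]
Let $g$ be $\phi$, $\chi$ or $\chi(2\,\cdot)$. Then $\Tc_jg=0$ unless $|\xi_*t_j|\le\lambda^7$. By Lemma~\ref{lem:list}, $\Tc_jg=O(1)$ on accurate outcomes, and $g(\hat y)-\Tc_jg$ is negligible for kept neurons on ordinary outcomes. Also, $\|\varphi_j^k\|_{16}$ is moderate for $k<\lambda$, by (b) and $16\lambda^2\le N$.

Let $\Fc$ be the space of maps $\gamma:\Gc\to\R^\Ac$ with entries in $L^{2\lambda}$, with the norm $\|\gamma\|_\Fc^2=\E_z|\gamma(z)|_{\Sigma(z)}^2$. Define
\[
\Lambda(\gamma)=\E_z\Big[f\sum_{\rm kept}\phi(\hat y)\,\hat v\cdot\gamma\Big],\qquad
\Qc(\gamma,\gamma')=\E_z\sum_{\rm kept}\chi(\hat y)\,(\hat v\cdot\gamma)(\hat v\cdot\gamma').
\]
The form $\Qc$ is positive semidefinite and known. The functional $\Lambda$ can be estimated with tiny error in norm, using one query for each element of an orthonormal basis of $\Fc$.

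\begin{lemma}\label{lem:reg}
There is a random $\gamma^*\in\Fc$ with $\E\|\gamma^*\|_\Fc^2\le M^{14}$ such that:
\begin{enumerate}
\item[(i)] On ordinary outcomes, $\hat v\cdot\gamma^*-a_jt_j$ is negligible for every kept neuron.
\item[(ii)] The functional $\Lambda-\Qc(\gamma^*,\cdot)$ on $\Fc$ has negligible expected squared norm.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $o_j=\im\big((\theta_j\cdot\gamma_j')\overline{\theta_{j,1}}\big)$, so that $v_j\cdot\gamma_j'=a_j^2o_j$. Define
\[
\varrho_j=\sum_{k<\lambda}(1-o_j)^k,\qquad \gamma^*=\sum_{j:\,|a_j|\ge\delta/2}\frac{t_j\varrho_j}{a_j}\,\gamma_j'\ \in\Fc .
\]
On accurate outcomes, $o_j=\hat\beta(\Delta t_j)^2+O(\lambda^{-18})$, and so $|\varrho_j|=O(\lambda)$. On these outcomes we also have $|\gamma^*|_\Sigma^2\le2\sum_l|c_l\cdot\gamma^*|^2+2\tau|\gamma^*|^2$, and the last term is small. In $c_l\cdot\gamma^*$, the term $j=l$ is $O(\lambda M^5)$, and the other terms have small $\|\cdot\|_2$-norm by (e). The inaccurate outcomes contribute a tiny amount to $\E|\gamma^*|_\Sigma^2$, by H\"older's inequality, since $\|\gamma^*\|_8$ and $\|\Sigma\|_2$ are moderate. Hence
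\begin{equation}\label{eq:ui}
|\gamma^*|_\Sigma\le M^7/2+X,
\end{equation}
where $\|X\|_2$ is small and $X$ is small on ordinary outcomes. This proves the norm bound.

For a kept neuron on an ordinary outcome, (e) shows that $v_j\cdot\gamma^*$ equals $a_jt_j(1-(1-o_j)^\lambda)$ up to a small error. Here $|1-o_j|\le\lambda^{-9}$. Together with \eqref{eq:ui} and Lemma~\ref{lem:list}(iii), this proves (i).

The functional in (ii) is $\gamma\mapsto\E_z[V\cdot\gamma]$. We compare $V$ with an ideal version:
\[
V=\sum_{\rm kept}\big(f\phi(\hat y)-\chi(\hat y)\,\hat v\cdot\gamma^*\big)\,\hat v,\qquad
V^0=\sum_{j=1}^m\big(f\,\Tc_j\phi-a_jt_j\,\Tc_j\chi\big)\,v_j .
\]
On ordinary outcomes $|V-V^0|_{\Sigma^{-1}}$ is negligible. Indeed, the kept terms match by (i) and Lemma~\ref{lem:list}. Any other nonzero term of $V^0$ has $|a_j|<2\delta$, and so $|v_j|_{\Sigma^{-1}}=O(\delta)$.

For the remaining outcomes we use three bounds. The rule for keeping vectors ensures that $|V|_{\Sigma^{-1}}\le M^{O(1)}(1+|\gamma^*|_\Sigma)$ always. On accurate outcomes $|V^0|_{\Sigma^{-1}}$ is polynomial. In general $|V^0|_{\Sigma^{-1}}\le\tau^{-1/2}|V^0|$, and $\|V^0\|_4$ is moderate. Non-ordinary outcomes have small probability and inaccurate ones have tiny probability. With \eqref{eq:ui}, it follows that $\E|V-V^0|_{\Sigma^{-1}}^2$ is negligible.

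Since $\E_z|\gamma|^2\le\|\gamma\|_\Fc^2/\tau$, it remains to show that each entry of $V^0$ has tiny projection on $L^{2\lambda}$. The ReLU is linear on the support of $\psi$ and zero on its reflection. Thus $\sigma(t_j)\Tc_j\phi=t_j\Tc_j\psi$ exactly, and\[
V^0=\sum_j\Big(a_jt_j\,\Tc_j(\psi-\chi)+\sum_{l\ne j}a_l\sigma(t_l)\,\Tc_j\phi\Big)\,v_j .
\]
Each entry is a sum of polynomially many terms of the form $R\,g^{(k)}(\xi_*t_j)$ or $R\,\sigma(t_l)\,g^{(k)}(\xi_*t_j)$. Here $l\ne j$, $k<\lambda$ and $g\in\{\phi,\psi-\chi\}$. The factor $R$ satisfies the hypothesis of Lemma~\ref{lem:fast}, and $\|R\|_2$ is moderate.

Expand $g^{(k)}$ in waves $e^{i\omega\xi_*t_j}$. Its Fourier transform has moderate $L_1$ norm. The range $|\omega|\le\lambda^{-15}$ contributes a tiny amount, by \eqref{eq:gap}. For the other $\omega$, also expand $\sigma(t_l)$ by \eqref{eq:fourier}. Because $l\ne j$, every resulting wave $e^{i\mu\cdot t}$ has $|\mu|\ge\lambda^{15}\Delta$. By Lemma~\ref{lem:fast}, these waves contribute at most $\eta^{3/4}$ times a moderate factor.
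\end{proof}

The algorithm solves $(\Qc+M^{-20}I)\hat\gamma=\hat\Lambda$ in the Hilbert space $\Fc$, where $\hat\Lambda$ is the estimate of $\Lambda$. Let $e=\hat\Lambda-\Qc\gamma^*$. Then $\hat\gamma-\gamma^*=(\Qc+M^{-20}I)^{-1}(e-M^{-20}\gamma^*)$, so
\begin{equation}\label{eq:ridge}
\E\,\Qc(\hat\gamma-\gamma^*,\hat\gamma-\gamma^*)\le M^{20}\,\E\|e\|_\Fc^2+M^{-20}\,\E\|\gamma^*\|_\Fc^2\le2M^{-6}.
\end{equation}

\subsubsection{Concluding the proof of Theorem \ref{thm:cell}}

Define the estimated and the ideal contribution of the kinks by
\[
\hat R=\frac12\sum_{\rm kept}\hat s\,|\hat v\cdot\hat\gamma|\,\chi(2\hat y),\qquad R^0=\frac12\sum_{j=1}^ma_j|t_j|\,\Tc_j\big(\chi(2\,\cdot)\big),
\]
and clip $\hat R$ to $[-M,M]$. On ordinary outcomes $|R^0|\le M$, and Lemmas \ref{lem:list} and \ref{lem:reg}(i) give
\[
|\hat R-R^0|\le\sum_{\rm kept}\chi(2\hat y)\,|\hat v\cdot(\hat\gamma-\gamma^*)|+\text{negligible}.
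\]
The other outcomes contribute a negligible amount to $\|\hat R-R^0\|_2$, since $R^0$ is polynomial on accurate outcomes and $\|R^0\|_4$ is moderate. As $\chi(2y)^2\le\chi(y)$, Cauchy--Schwarz and \eqref{eq:ridge} yield $\|\hat R-R^0\|_2^2=O(M^{-5})$.

Let $g(y)=\sign(y)(1-\chi(2y))$. This function is smooth, and
\[
f-R^0=\frac12\sum_ja_jt_j\,(1+\Tc_jg).
\]
We approximate each $g^{(k)}(\xi_*t_j)$, $k<\lambda$, by a polynomial in $z$. First convolve $g^{(k)}$ with the kernel whose Fourier transform is $\chi(\omega/\lambda^8)$. Since $g'$ has compact support and its Fourier transform is $O(e^{-c\sqrt{|\omega|}})$, the change is uniformly tiny. By Bernstein's inequality, the $l$-th derivative of the result is at most $(2\lambda^8)^l$ times a moderate factor. Now take $l=\Delta^3$ terms of its Taylor expansion around $\xi_*b_j'$. Up to a moderate factor, the remainder has $\|\cdot\|_4$-norm at most $(2\lambda^8\xi_*\sqrt{4l})^l/l!\le2^{-l}$.

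Let $L'$ be the span of the products of functions in $L^N$ with polynomials in $z$ of degree at most $\Delta^3$. Since $\|t_j\varphi_j^k\|_4$ is moderate, $f-R^0$ is at tiny $\|\cdot\|_2$-distance from $L'$. The space $L'$ is known and has dimension at most $e^{\Delta^4}$. So we can compute
\[
h=\hat R+\Pi_{L'}(f-\hat R)
\]
with tiny error by querying an orthonormal basis of $L'$. Then $\|h-f\|_2$ is at most $\|\hat R-R^0\|_2$ plus a tiny term, and $\|h-f\|_2^2\le M^{-3}$. This proves Theorem~\ref{thm:cell}, and with it Theorem~\ref{thm:main}. The total running time is $\exp(O(\Delta^4))=\exp(O(\log^{440}M))$. \qed

\section{Conclusion and future work}

At depth two, random hidden weights suffice for learning ReLU networks to inverse-polynomial accuracy in quasi-polynomial time, with no condition on the input distribution beyond bounded support. The labels enter only through correlations, but the features used for prediction are built from those correlations. This is how the algorithm escapes the lower bounds for kernel methods.

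The main question left open is depth three. There the frequencies of a neuron no longer lie on a line, and our filters do not produce a single carrier. It would also be interesting to find the true exponent of the logarithm, which we have not tried to optimize, and to know whether a gradient method can match our bound.

\end{document}
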